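# From One Algorithm to All: The Exact Worst Case of Hypergraph Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a hypergraph with $m$ hyperedges can be reconstructed from its projected graph in the worst case. Wang and Kleinberg showed that one method, the maximal clique algorithm, can have accuracy at most $2^{-B}$, where $B=\binom{m-1}{\lfloor m/2\rfloor-1}$. We replace this one-sided bound for one algorithm by matching bounds over all algorithms: (1) if every hyperedge is a maximal clique of the projection, the best worst-case Jaccard accuracy is exactly $m2^{-B}$ for all large $m$, and we identify the hardest projections; (2) for arbitrary hypergraphs whose projection has no twin nodes, it is $(\frac12+o(1))m2^{-B}$, and each additional twin costs a factor of about 2. The impossibility bounds also hold for algorithms with unlimited training data. The matching algorithm rests on an entropy generalization of the theorem of Katona and of Kleitman and Spencer on qualitatively independent partitions.

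## 1 Introduction

A hypergraph is often observed only through its projection, the graph that joins two nodes whenever they share a hyperedge. Wang and Kleinberg (2024) asked how much is lost in this step. Their worst-case result (their Theorem 3) concerns the maximal clique algorithm, which reports every maximal clique as a hyperedge. On a hypergraph with $m$ hyperedges, none inside another, this algorithm can have accuracy at most $2^{-B}$, where

$$B=\binom{m-1}{\lfloor m/2\rfloor-1}.$$

They read this as evidence that projection cannot be undone. The failure of a single algorithm, however, can have two different causes:

- **"Wasteful":** the input determines the hyperedges, but the algorithm buries them among false positives.
- **"Ambiguous":** many hypergraphs share the projection, and no algorithm can tell them apart.

The instance behind their theorem is of the first kind: once $m$ is known, it can be reconstructed perfectly (Proposition 3). This leaves three questions. **(Q1)** What worst-case accuracy can the best algorithm achieve when, as in that instance, the hyperedges are maximal cliques? **(Q2)** What changes for arbitrary hyperedges? **(Q3)** Is the maximal clique algorithm close to optimal, and if not, which algorithm is?

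**Minimax reconstruction.** We answer these questions by optimizing over all algorithms, with no limit on running time. The impossibility bounds follow from symmetrizing a classical construction. Most of the work goes into showing that no projection is harder.

**Previous work.** The bound of Wang and Kleinberg comes from the number $\lambda(m)$ of maximal intersecting families on $m$ points, studied by Sapozhenko (1989) and Brouwer et al. (2013). In the setting of (Q1), the worst-case accuracy of the maximal clique algorithm is $m/\lambda(m)$, and we know of no better earlier guarantee for any algorithm. Sharper estimates of $\lambda(m)$ cannot answer (Q1), since the optimum turns out to be larger by a doubly exponential factor.

Bresler et al. (2024) prove limits that apply to all algorithms, but for exact recovery of random uniform hypergraphs. Morgan and Guo (2026) give recovery guarantees for random hypergraphs with mixed hyperedge sizes. Our hard instance is the optimal clique cover of the cocktail party graph (Gregory and Pullman, 1982), which is also the extremal system of Katona (1973) and Kleitman and Spencer (1973). Appendix B credits the other ideas we use.

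## 2 Preliminaries

**Hypergraph.** A hypergraph $\mathcal H=(V,\mathcal E)$ has $m$ distinct nonempty hyperedges whose union is the finite set $V$. Its projection is $G$, and $\mathcal M$ is the set of maximal cliques of $G$. We call $\mathcal H$ *Sperner* if no hyperedge contains another, and *saturated* if $\mathcal E\subseteq\mathcal M$. Saturated hypergraphs are Sperner.

**Twins.** Two nodes are *twins* if their closed neighborhoods are equal, $N[u]=N[v]$. Keeping one node from each twin class gives a twin-free graph $G^\circ$. The number of deleted nodes is the *twin surplus* of $G$. Maximal cliques of $G$ are unions of twin classes, and they correspond bijectively to those of $G^\circ$. A node is *universal* if it is adjacent to all others.

**Party graphs.** A *$b$-party graph* is a complete graph on $2b$ nodes minus a perfect matching (the cocktail party graph), with at most one universal node added. It has $2^b$ maximal cliques.

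**Accuracy.** An algorithm receives $G$ and $m$, may use randomness, and outputs a family $\mathcal R$ of node sets. Its accuracy on $\mathcal H$ is its expected Jaccard score. The *minimax accuracy* of a class $\mathfrak C$ is

$$p^*(\mathfrak C)=\sup_{\text{algorithms}}\ \inf_{\mathcal H\in\mathfrak C}\ \mathbb E\,\frac{|\mathcal R\cap\mathcal E|}{|\mathcal R\cup\mathcal E|}.$$

We write $\mathfrak S_m$ for the saturated hypergraphs with $m$ hyperedges. We write $\mathfrak H_{m,t}$ for all hypergraphs with $m$ hyperedges whose projection has twin surplus at most $t$.

**Notation.** Throughout, $k=\lfloor m/2\rfloor$ and $\bar A=[m]\setminus A$. Logarithms are binary, $\mathrm{Ent}$ is Shannon entropy, and $h$ is the binary entropy function. Asymptotic notation refers to $m\to\infty$ and is uniform in all other data.

## 3 Analysis of Worst-Case Reconstruction

**The exact worst case for saturated hypergraphs (Q1)**

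**Theorem 1.** *For every $m\ge4$ we have $p^*(\mathfrak S_m)\le m2^{-B}$. For all sufficiently large $m$,*

$$p^*(\mathfrak S_m)=m\,2^{-\binom{m-1}{\lfloor m/2\rfloor-1}},$$

*and there is an optimal algorithm whose accuracy is strictly larger unless $G^\circ$ is a $B$-party graph.*

The upper bound holds on average over one fixed distribution of hypergraphs. Independent training samples from that distribution are only a source of randomness. The bound therefore also covers learning-based reconstruction, including the method proposed by Wang and Kleinberg.

**The worst case for arbitrary hypergraphs (Q2)**

We now allow hyperedges that are nested or are not maximal cliques. Twins may then lie in different hyperedges, so the answer must depend on their number. Apart from twins, the added freedom costs only a factor of about 2.

**Theorem 2.** *For all $m\ge4$ and $t\ge0$,*

$$(1-o(1))\,m2^{-B-t-1}\ \le\ p^*(\mathfrak H_{m,t})\ \le\ \Big(1+\frac4m\Big)^{t+1}m2^{-B-t-1}.$$

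*The upper bound already holds for the Sperner members of $\mathfrak H_{m,t}$. In particular, $p^*(\mathfrak H_{m,t})=(1+o(1))\,m2^{-B-t-1}$ whenever $t=o(m)$.*

For large $m$ and $t\ge\log m$, the upper bound is below $2^{-B}$. Thus the inequality of Wang and Kleinberg holds for every algorithm. The bound tends to 0 as $t\to\infty$, so some restriction such as saturation or a limit on twins is necessary for a positive guarantee.

**How far the maximal clique algorithm is from optimal (Q3)**

**Proposition 3.** *There is $\mathcal H\in\mathfrak S_m$ that is determined by $G$ and $m$, and on which the maximal clique algorithm has accuracy*

$$\frac m{\lambda(m)}\le m2^{-B}\exp\big(-\Omega(2^{m/2}/\sqrt m)\big).$$

## 4 Maximum-Entropy Hypergraph Reconstruction

**Overview.** The algorithm that attains our bounds finds the prior under which a random hyperedge is hardest to predict, and samples from it. Sec. 4.1 describes the algorithm, and Sec. 4.2 bounds the entropy that any prior can have.

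### 4.1 Proposed Method

> **Algorithm 1** (for $\mathfrak C=\mathfrak S_m$ or $\mathfrak C=\mathfrak H_{m,t}$)
>
> **Require:** $G$, $m$
>
> 1. If $\mathfrak C=\mathfrak S_m$ and $G^\circ$ is a $b$-party graph with $b\le B$, return $\mathcal M$.
> 2. For each prior on the members of $\mathfrak C$ with projection $G$, consider the law of a uniformly chosen hyperedge of a hypergraph drawn from that prior. Let $\mu$ be such a law with maximum entropy.
> 3. Return the set of values of $m^2$ independent samples from $\mu$.

**Complexity.** Step 2 maximizes a concave function over a polytope, so $\mu$ exists. The polytope can be very large, and we make no claim of efficiency.

### 4.2 The Entropy of a Random Hyperedge

An *$m$-cover* of a graph is a list of $m$ cliques, possibly empty or repeated, that covers all its nodes and edges.

**Theorem 4.** *Let $m$ be sufficiently large. Let $(E_1,\dots,E_m)$ be a random $m$-cover of a fixed twin-free graph $G$, and let $X=E_I$, where $I\in[m]$ is uniform and independent of the cover.*

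*(a) We have $\mathrm{Ent}(X)\le B+1+o(1)$.*

*(b) If the $E_i$ are always maximal cliques, then $G$ is a $b$-party graph with $b\le B$, or $\mathrm{Ent}(X)\le B-\frac12$.*

Each node splits $[m]$ according to which cliques contain it. For party graphs, the conclusion $b\le B$ is the theorem of Katona and of Kleitman and Spencer: at most $B$ such splits can pairwise cross. A general graph may have many more splits, but those that do not cross carry information about each other. The proof charges at most one bit to each member of a well-separated crossing family. It then shows that the other splits add less entropy than they force this family to give up.

## 5 Conclusion

We found the minimax accuracy of hypergraph reconstruction, exactly for saturated hypergraphs with large $m$ and up to a factor $1+o(1)$ for twin-free projections. We did not optimize the threshold on $m$, and we do not know whether equality in Theorem 1 holds for every $m\ge4$. It is also open whether an efficient algorithm attains it.

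# Appendix

## A Proofs for Secs. 3 and 4

Theorems 1 and 2 use Theorem 4, which is proved independently in A.4.

### A.1 Proof of Theorem 1

**Upper bound.** Let $\mathcal F$ consist of the $B$ subsets of $[m]$ that have size $k$ and contain 1. Take as nodes the sets $A$ and $\bar A$ for $A\in\mathcal F$, and let $E_i$ consist of the nodes that contain $i$. Two nodes are then adjacent exactly when they intersect.

Distinct $A,A'\in\mathcal F$ intersect, neither contains the other, and $|A\cup A'|\le2k-1<m$. So the only nonadjacent pairs are the pairs $\{A,\bar A\}$, and $G$ is a $B$-party graph. Each $E_i$ contains one node of every pair, so it is a maximal clique. The $E_i$ are distinct, because for $2\le k<m$ any two points are separated by a member of $\mathcal F$.

Now swap the two nodes of each pair independently with probability $\frac12$. This leaves $G$ unchanged and makes each $E_i$ uniform on $\mathcal M$. Hence every fixed node set is a hyperedge with probability at most $m2^{-B}$. The output $\mathcal R$ is independent of the swaps. For each fixed nonempty $\mathcal R$,

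$$\mathbb E\,\frac{|\mathcal R\cap\mathcal E|}{|\mathcal R\cup\mathcal E|}\le\frac{\mathbb E|\mathcal R\cap\mathcal E|}{|\mathcal R|}\le\max_C\Pr(C\in\mathcal E),\tag{1}$$

and an empty output scores 0. So every algorithm has accuracy at most $m2^{-B}$ on some outcome of the swaps.

**Lower bound.** We first analyze the sampling step.

**Lemma 5.** *If $\mathrm{Ent}(\mu)\le L$, then on every $\mathcal H\in\mathfrak C$ with projection $G$, step 3 of Algorithm 1 has accuracy at least*

$$\frac{m2^{-L}}{(1+1/m)(1+m^32^{-L})}.$$

*Proof.* Let $\nu$ be uniform on $\mathcal E$, and put $\mu_s=(1-s)\mu+s\nu$ for $0<s<1$. This law is a candidate in step 2. By Gibbs' inequality,

$$\mathrm{Ent}(\mu)\ge\mathrm{Ent}(\mu_s)\ge(1-s)\mathrm{Ent}(\mu)+\frac sm\sum_{E\in\mathcal E}\log\frac1{\mu_s(E)}.$$

Rearranging and letting $s\to0$ gives $\frac1m\sum_{E\in\mathcal E}\log(1/\mu(E))\le L$. By the AM–GM inequality, $a:=\mu(\mathcal E)\ge m2^{-L}$.

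Some sample lies in $\mathcal E$ with probability $1-(1-a)^{m^2}\ge m^2a/(1+m^2a)$, and this bound increases with $a$. On that event the score is at least $1/(m^2+m)$. ∎

Let $\mathcal H\in\mathfrak S_m$. If step 1 applies, the accuracy is $m2^{-b}\ge m2^{-B}$, with equality only for $b=B$.

Otherwise, restrict the hyperedges of each hypergraph in step 2 to $G^\circ$. This gives $m$-covers by maximal cliques and loses no information. Theorem 4(b) yields $\mathrm{Ent}(\mu)\le B-\frac12$. By Lemma 5, the accuracy is at least $(\sqrt2-o(1))m2^{-B}>m2^{-B}$. ∎

### A.2 Proof of Theorem 2

**Upper bound.** Add $t+1$ nodes to the random hypergraph of A.1. Place each one in a uniformly chosen set of $k+2$ hyperedges, independently of everything else. Every node lies in at least $k$ hyperedges and $2k+2>m$, so the new nodes are universal. The projection is therefore fixed and has twin surplus $t$. The hypergraph is Sperner, since its restriction to the old nodes is.

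A given $E_i$ contains each new node independently with probability $q=(k+2)/m$, and $\frac12\le q\le\frac12(1+\frac4m)$. Thus $\Pr(C\in\mathcal E)\le m2^{-B}q^{t+1}$ for every $C$. Now apply (1).

**Lower bound.** A hyperedge is determined by its restriction to $G^\circ$ and at most $t$ further bits. The restrictions form an $m$-cover of $G^\circ$, so Theorem 4(a) gives $\mathrm{Ent}(\mu)\le B+t+1+o(1)$. Now apply Lemma 5. ∎

### A.3 Proof of Proposition 3

Take all nonempty subsets of $[m]$ as nodes, and let $E_i$ consist of those containing $i$. This is the instance underlying the proof of Wang and Kleinberg. Its maximal cliques are the maximal intersecting families, and these include the $E_i$. So it is saturated, and the maximal clique algorithm has accuracy $m/\lambda(m)$.

The nodes $\{1\},\dots,\{m\}$ are pairwise nonadjacent. In any hypergraph with $m$ hyperedges and this projection, $\{i\}$ therefore lies in exactly one hyperedge. That hyperedge must be $N[\{i\}]=E_i$, which proves uniqueness.

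To bound $\lambda(m)$, let $\mathcal P$ be the family of sets of size $k-1$ or $k$ that contain 1. Choose $\mathcal U\subseteq\mathcal P$ closed upward within $\mathcal P$. The family $\mathcal U\cup\{\bar A:A\in\mathcal P\setminus\mathcal U\}$ is intersecting, for three reasons:

- members of $\mathcal U$ share the point 1;
- two members of $\mathcal P$ never cover $[m]$;
- no member of $\mathcal U$ lies inside a member of $\mathcal P\setminus\mathcal U$.

Different choices of $\mathcal U$ disagree on a complementary pair, so they extend to different maximal families. There are $N=\binom{m-1}{k-2}=\Theta(2^m/\sqrt m)$ sets of size $k-1$ in $\mathcal P$, and choosing one forces $m-k+1$ sets of size $k$. Hence

$$\lambda(m)\ge\sum_j\binom Nj2^{B-(m-k+1)j}=2^B\big(1+2^{-(m-k+1)}\big)^N=2^B\exp\big(\Omega(2^{m/2}/\sqrt m)\big).\qquad∎$$

### A.4 Proof of Theorem 4

We will use the inequality

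$$h(x)\le x\log(1/\theta)+2\theta\qquad(0\le x\le1,\ \theta>0).\tag{2}$$

It follows from Gibbs' inequality against the distribution $(\theta,1)/(1+\theta)$ and from $\log(1+\theta)\le2\theta$.

**Signatures.** Extend each $E_i$ to a maximal clique $\hat E_i$ by a fixed rule. For a node $v$, put

$$T_v=\{i:v\in E_i\},\qquad S_v=\{i:v\in\hat E_i\}.$$

A *signature* of $v$ is any set $A$ with $T_v\subseteq A\subseteq S_v$. Both lists are covers. So signatures are nonempty, and a signature of $u$ meets a signature of $v$ exactly when $v\in N[u]$.

Two subsets $A,A'$ of $[m]$ *cross* if $A\cap A'$, $A\cap\bar A'$, $\bar A\cap A'$ and $\bar A\cap\bar A'$ are all nonempty. A *split* is an unordered partition of $[m]$ into two nonempty sides. Two splits cross if their sides do.

**Lemma 6.** *A membership pattern of two nodes $u,v$ occurs in some maximal clique of $G$ if and only if it occurs in one of $\hat E_1,\dots,\hat E_m$.*

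*Proof.* Let $C$ be a maximal clique. If $u\in C$, put $u'=u$. Otherwise let $u'\in C$ be a node not adjacent to $u$. Define $v'$ in the same way. Some $\hat E_i$ contains $u'$ and $v'$, and it agrees with $C$ on $u$ and $v$. The converse is immediate. ∎

Consequently, whether any one of the four intersections formed by $S_u$ and $S_v$ is empty depends only on $G$, and not on the outcome of the random cover.

**Lemma 7.** *Let $A,A'$ be signatures of distinct nodes $u,v$. Then (i) $A\ne A'$; (ii) if $A'=\bar A$, then $S_v=\bar S_u$; (iii) if $S_u$ and $S_v$ cross, so do $A$ and $A'$.*

*Proof.* If $A\subseteq A'$, then $N[u]\subseteq N[v]$. Since $G$ is twin-free, this gives (i). It also shows that every maximal clique containing $u$ contains $v$, so $S_u\subseteq S_v$. The case $A'\subseteq A$ is symmetric. If $A\cap A'=\emptyset$, then $u,v$ are nonadjacent, so $S_u\cap S_v=\emptyset$. If $A\cup A'=[m]$, then $S_u\cup S_v=[m]$. These implications give (ii) and (iii). ∎

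**Units.** Set aside the universal node, if there is one. Every other node has $S_v\neq[m]$. Group these nodes into *units*: two nodes with complementary sets $S_v$ form a unit, and each remaining node is a unit by itself. By Lemmas 6 and 7(i), this partition is well defined and depends only on $G$.

For a unit $w$, let $S_w$ be the set $S_v$ of a fixed node $v\in w$, and put

$$D_w=\bigcup_{v\in w}(S_v\setminus T_v),\qquad \xi_w=\mathbf 1[I\in S_w],\qquad \eta_w=\mathbf 1[I\in D_w].$$

The bit $\xi_w$ determines which nodes of $w$ lie in $\hat E_I$. Such a node lies in $X$ exactly when $\eta_w=0$. Allowing one bit for the universal node, we get

$$\mathrm{Ent}(X)\le1+\mathrm{Ent}\big((\xi_w)_w\big)+\sum_w\mathrm{Ent}(\eta_w).\tag{3}$$

In case (b), only the middle term is needed.

The *main split* of $w$ is $\{S_w,\bar S_w\}$. For each $y\in D_w$, moving $y$ to the other side gives an *extra split* of $w$. Every split of $w$ has a side that is a signature of a node of $w$. The $1+|D_w|$ splits of $w$ are distinct, and by Lemma 7(i) and (ii), different units have no split in common.

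Two distinct units are *linked* if their main splits do not cross. This too depends only on $G$. By Lemma 7(iii), if two units are not linked, then every split of one crosses every split of the other.

**Three types of units.** Call $S_w$ *balanced* if $\big||S_w|-m/2\big|\le m^{2/3}$. A unit is *skewed* if $S_w$ is unbalanced with probability greater than $1/m$, and *central* otherwise. A central unit satisfies

$$|\Pr(\xi_w=1)-\tfrac12|\le\delta:=2m^{-1/3}.$$

In the graph of links among central units, fix a maximal set $R$ of units at pairwise distance at least 3. Its members are *roots*, and the other central units are *followers*. Each follower is within distance 2 of a root and is linked to at most one root. Let $\rho=|R|$, and let $\rho'$ be the number of roots linked to a skewed unit.

List the skewed units first, then the roots, then the followers. Let $c_w$ be the entropy of $\xi_w$ given all earlier bits $\xi$, so that $\mathrm{Ent}((\xi_w)_w)=\sum_wc_w$.

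**Lemma 8.** *(i) We have $\sum_{r\in R}c_r\le\rho-\rho'/m$.*

*(ii) Let $Q$ be a set of followers. Suppose that, in some outcome, one can choose a side of each of their main splits so that these sides form a chain. Then $\sum_{w\in Q}c_w\le\varepsilon:=3h(2\delta)+2\delta\log m$.*

*Proof.* (i) If $r$ is linked to a skewed unit $u$, then some value $(a,a')$ of $(\xi_u,\xi_r)$ never occurs. The event $\xi_u=a$ determines $\xi_r$. It has probability at least $1/m$, because $S_u$ is never $\emptyset$ or $[m]$. So $c_r\le1-1/m$. Every other root has $c_r\le1$.

(ii) If central units $u,w$ are linked, then after complementing bits if necessary, $\xi_u\le\xi_w$ always. The two bits then differ with probability at most $2\delta$, so $\mathrm{Ent}(\xi_w\mid\xi_u)\le h(2\delta)$. Hence every follower $w$ has $\mathrm{Ent}(\xi_w\mid\xi_R)\le2h(2\delta)$.

By Lemma 6, the chain is a chain in every outcome. After complementing and renaming, the bits of $Q$ satisfy $\xi_1\le\dots\le\xi_\ell$ with $\ell\le m-1$. This vector takes at most $m$ values, and its entries are all equal except with probability at most $2\delta$. Thus $\mathrm{Ent}(\xi_Q\mid\xi_1)\le h(2\delta)+2\delta\log m$. Since conditioning reduces entropy,

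$$\sum_{w\in Q}c_w\le\mathrm{Ent}(\xi_Q\mid\xi_R)\le\mathrm{Ent}(\xi_1\mid\xi_R)+\mathrm{Ent}(\xi_Q\mid\xi_1)\le\varepsilon.\qquad∎$$

**The circle.** Arrange $[m]$ uniformly at random on a circle, independently of the cover. There are $m$ *gaps* between consecutive points. A split *appears* if its sides are arcs, and we then view it as a *chord* joining two gaps. The chords at one gap cut off clockwise arcs of distinct lengths, which form a chain. In particular, their splits do not cross.

Put $K=\binom mk/m=B/k$. A split with a side of size $s$ appears with probability $m/\binom ms\ge1/K$. For an unbalanced side this probability is at least $m^4/K$, because

$$\binom ms\le2^m\exp(-2m^{1/3})\qquad\text{and}\qquad\binom mk\ge\frac{2^m}{m+1}.$$

The main split of a root $r$ is always *active*. Its extra splits are active when $S_r$ is balanced. A root is *present* if one of its active splits appears, and for each present root we *mark* one such chord. Let $Z$ be the number of present roots. Roots are not linked to each other, so marked chords share no gap, and $Z\le k$. Define

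$$\Delta=K\,\mathbb E(k-Z)\ge0,\qquad\sigma_r=K\Pr(r\text{ is present})-1\ge0,\qquad\sigma=\sum_{r\in R}\sigma_r.$$

Since $K\,\mathbb EZ=\rho+\sigma$, we have

$$B=\rho+\sigma+\Delta.\tag{4}$$

A gap is *free* if no marked chord ends there. A chord is *clean* if both its gaps are free. If there is a clean chord, then $m-2Z\ge2$, so $k-Z\ge1$, and the number of free gaps is $m-2Z\le3(k-Z)$. This gives the following rule.

> **(★)** If chords carry nonnegative weights, with total at most $\gamma$ at each gap, then the clean chords have total weight at most $\frac32\gamma(k-Z)$.

We now bound the remaining entropy of each type of unit.

**Lemma 9 (roots).** $\sum_{r\in R}\mathrm{Ent}(\eta_r)\le(1-1/m)\sigma+o(1)$.

*Proof.* We claim that, for every fixed cover,

$$K\Pr(r\text{ is present})\ge1+(1-16/m)|D_r|.$$

If $S_r$ is unbalanced, the main split alone makes the left side at least $m^4$.

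Suppose $S_r$ is balanced, and let $y\in D_r$. Let $S$ be the side of the main split containing $y$, and condition on $A=S\setminus\{y\}$ being an arc. Every other split of $r$ has a side of the form $S$, $S\setminus\{y'\}$ or $S\cup\{y'\}$. If $S\setminus\{y'\}$ is an arc, then so is $S$, as a union of two intersecting arcs. If $S$ or $S\cup\{y'\}$ is an arc, then $y$ occupies one of the first two or last two positions of the arc $\bar A$. This has probability $4/|\bar A|\le16/m$.

So with probability at least $(1-16/m)/K$, the extra split for $y$ is the only split of $r$ that appears. These events are disjoint from each other and from the appearance of the main split. The claim follows.

Averaging over the cover gives $\sigma_r\ge(1-16/m)\mathbb E|D_r|$. By (2) with $\theta=2^{17-m}$,

$$\mathrm{Ent}(\eta_r)=h\Big(\frac{\mathbb E|D_r|}m\Big)\le\Big(1-\frac{17}m\Big)\mathbb E|D_r|+2^{18-m}\le\Big(1-\frac1m\Big)\sigma_r+2^{18-m}.$$

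Sum over the roots, and use $\rho\le B=o(2^m)$. ∎

**Lemma 10 (followers).** *The sum of $c_w+\mathrm{Ent}(\eta_w)$ over all followers is at most $\Delta/8$. If there is a follower, then $\Delta\ge2/3$.*

*Proof.* Fix a cover and a follower $w$ with $S_w$ balanced. We first show that each split $\{A,\bar A\}$ of $w$ appears as a clean chord with probability at least $(1-O(1/m))/K$.

Condition on its appearance. Both sides have size at least $m/4$, and the order within each is uniform. A marked chord sharing a gap with it must belong to a root linked to $w$, and there is at most one such root $r$. In that case some side $C$ of an active split of $r$ is a proper initial or final segment of $A$ or of $\bar A$.

By symmetry, consider $A$. For a given nonempty $C\subsetneq A$, this has probability at most $2/\binom{|A|}{|C|}=O(1/m)$. That suffices if $S_r$ is unbalanced, since $r$ then has only one active split. If $S_r$ is balanced, there are at most $2(m+1)$ sides $C$, all of size at least 2, and they fall into two groups.

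- Those with $|A\setminus C|\ge2$ contribute $O(m^{-2})$ each.
- At most six have $|A\setminus C|=1$. Indeed, each $C$ is within Hamming distance 1 of $S_r$ or $\bar S_r$. The set $A$ equals neither of these, and two distinct vertices of a hypercube have at most two common neighbors.

The total is $O(1/m)$, as required. A follower is balanced with probability at least $1-1/m$, and a clean chord forces $k-Z\ge1$. So if there is a follower, then $\Delta\ge1-O(1/m)\ge2/3$.

Next put $\beta=(2+\log m)/m$ and $g_w=\mathbb E\big(|D_w|\,\mathbf 1[S_w\text{ balanced}]\big)$. For a follower, $\mathbb E|D_w|\le g_w+1$. So (2) with $\theta=1/m$ gives $\mathrm{Ent}(\eta_w)\le\beta(1+g_w)$.

For each follower $w$ with $S_w$ balanced, give weight $\beta$ to each of its appearing splits, and additional weight $c_w$ to its main split if it appears. These splits have side sizes within $m^{2/3}+1$ of $m/2$. By Lemma 8(ii), the total weight at a gap is at most

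$$\gamma=\varepsilon+\beta(2m^{2/3}+3)=o(1).$$

Taking expectations in (★), we obtain

$$\frac{1-O(1/m)}K\sum_{\text{followers }w}\big(c_w+\beta+\beta g_w\big)\le\frac32\gamma\,\frac\Delta K.$$

The required sum is therefore at most $2\gamma\Delta\le\Delta/8$. ∎

**Lemma 11 (skewed units).** *The number $f$ of skewed units is at most $2(\Delta+\rho'+\sigma)/m^2$.*

*Proof.* The main split of a skewed unit appears with probability at least $\frac1m\cdot m^4/K=m^3/K$. When it appears, either it is clean, or it shares a gap with the marked chord of one of the $\rho'$ roots linked to a skewed unit. Let $Z'$ count the present roots among these, so $K\,\mathbb EZ'\le\rho'+\sigma$.

Fewer than $m$ chords end at any gap. By (★), at most $\frac32m(k-Z)+2mZ'$ main splits of skewed units appear. Taking expectations gives $m^3f\le2m(\Delta+\rho'+\sigma)$. ∎

**Completing the proof.** The skewed units contribute at most $2f\le(\Delta+\rho'+\sigma)/(2m)$ to (3). Together with Lemmas 8(i), 9 and 10, this gives

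$$\mathrm{Ent}(X)\le1+o(1)+\rho-\frac{\rho'}m+\Big(1-\frac1m\Big)\sigma+\frac\Delta8+\frac{\Delta+\rho'+\sigma}{2m}.$$

By (4),

$$\mathrm{Ent}(X)\le B+1+o(1)-\Gamma,\qquad\text{where }\ \Gamma=\frac34\Delta+\frac{\rho'+\sigma}{2m}\ge0.$$

This proves (a).

In case (b), the universal node always lies in $X$ and every $\eta_w$ is zero. The terms $1+o(1)$ are then absent, so $\mathrm{Ent}(X)\le B-\Gamma$. There are three possibilities.

- If there is a follower, Lemma 10 gives $\Gamma\ge\frac12$.
- If there is a skewed unit, Lemma 11 gives $\Delta+\rho'+\sigma\ge m^2/2$, so $\Gamma\ge m/4\ge\frac12$.
- Otherwise every unit is a root, and no two units are linked. Nodes in different units are then adjacent. Each non-universal node has a non-neighbor, so every unit is a nonadjacent pair. Thus $G$ is a $\rho$-party graph, and $\rho\le B$ by (4).

This proves (b). ∎

## B Additional Related Work

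**Proof techniques.** The random circle is Katona's (1972) method. Bounding entropy by averaging over chains follows Shearer's inequality (Chung et al., 1986) and Kahn's (2002) approach to Dedekind's problem. The optimality inequality in Lemma 5 is the standard equilibrium property of maximum-entropy distributions (Topsøe, 1979). The count in Proposition 3 is the familiar perturbation of a middle layer (Korshunov, 1977; Sapozhenko, 1989), and we do not claim it as new. See Li (2026) for recent precise counts of uniform intersecting families near that layer.

**Edge clique covers.** Cygan et al. (2016) use the many covers of cocktail party graphs to prove running-time lower bounds. Maltais (2009) relates clique covers to covering arrays with forbidden pairs, a viewpoint close to Lemma 6. LaRock and Lambiotte (2025) enumerate hypergraphs that share a weighted projection. These works do not address minimax reconstruction accuracy.
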